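# The exact GMRES convergence factor of all-at-once τ preconditioning for a non-local evolutionary equation on meshes with $h^{\beta}\ll\mu^{\alpha}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [X. Lin, J. Dong and S. Hon, arXiv:2404.13974], a single-sided τ preconditioner for a time-space fractional equation is analyzed through a two-sided system with condition number at most 3. Such a bound gives no convergence rate for the generalized minimal residual (GMRES) method. In this paper, we determine the rate. We treat constant coefficients on a box in any dimension, with the L1 scheme of order $\alpha$ in time and each of three standard schemes for Riesz derivatives of orders $\beta_i$ in space. Suppose that the step sizes satisfy $\mu\to0$ and $h_i^{\beta_i}/\mu^\alpha\to0$. For every scaling $\eta$ of the τ-matrix, we find in closed form the worst-case asymptotic convergence factor of two-sided GMRES. This factor also bounds the convergence of the single-sided solver. Its minimum is attained only at $\eta=1$ and equals
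$$\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<0.172,\qquad \kappa=1+\max_i\sin\frac{\pi\beta_i}{2}.$$
Thus the nonsymmetric system has a factor of conjugate gradient type, independent of $\alpha$. For small $\mu$ and arbitrary $h_i$, we prove an explicit upper bound on the factor, which is below $1/3$ at $\eta=1$.

**Key words:** Preconditioning, GMRES, convergence factor, all-at-once system, Toeplitz matrix

**Mathematics Subject Classification:** 65F08; 65F10; 15B05; 47A10

## 1 Introduction

Consider the time-space fractional Bloch–Torrey equation
$$\frac1{\Gamma(1-\alpha)}\int_0^t\frac{\partial_su(x,s)}{(t-s)^{\alpha}}\,ds=\sum_{i=1}^dc_i\frac{\partial^{\beta_i}u(x,t)}{\partial|x_i|^{\beta_i}}+f(x,t),\qquad x\in\Omega,\ t\in(0,t_{\rm f}],\tag{1.1}$$
with zero boundary values and given initial data. Here $\Omega=\prod_{i=1}^d(\check a_i,\hat a_i)$, $\alpha\in(0,1)$, the $c_i$ are positive constants, and the spatial derivatives are Riesz derivatives of orders $\beta_i\in(1,2)$.

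All-at-once solvers collect every time level of the discrete problem in one linear system. Lin, Ng and Zhi [12] introduced a two-sided preconditioner for such systems, which retains the temporal matrix and replaces the spatial matrix by one that the sine transform diagonalizes. Zhao, Wu, Gu and Li [19] applied it to an L2-type scheme for (1.1). For $\alpha<0.3624$, they bounded the condition number by $2\sqrt3$, using the spectral estimate of Huang, Lin, Ng and Sun [7].

The work closest to ours is that of Lin, Dong and Hon [10]. They merged the two factors into a single-sided preconditioner and bounded its GMRES residual by the two-sided residual. They also bounded the two-sided condition number by a function of a scaling parameter $\eta$, whose minimum is 3, at $\eta=\sqrt3/2$. That analysis was carried over to the θ-method in [8].

However, a condition number does not control GMRES, which can stagnate even for an orthogonal matrix. Mesh-independent rates have been proved for preconditioners that change the temporal matrix. The bound of Huang, Hon, Chou and Lei [9] for their ideal symmetric preconditioner is $\sin(\alpha\pi/2)$ per step, which tends to 1 as $\alpha\to1$. The circulant-type theory of Lin, Li and Hon [11] requires shifted solves with the original spatial matrix. To our knowledge, the rate for the preconditioner of [10] has not been determined.

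Our contribution is Theorem 9, which applies to all three spatial schemes of [10].

- If $\mu\to0$ and $h_i^{\beta_i}/\mu^\alpha\to0$, it replaces the condition number bound by the exact worst-case convergence factor $\rho(\eta)$ of two-sided GMRES. This mesh condition holds whenever $h_i=O(\mu)$. The upper bound passes to the single-sided solver.
- It shows that $\rho(\eta)$ is minimized at $\eta=1$, rather than at $\sqrt3/2$.
- It gives an explicit upper bound $\bar\rho(\eta)$ for small $\mu$ and arbitrary spatial meshes.

Numerical range estimates only place the relevant spectra in a lens, and they lead to $\bar\rho(\eta)$. To obtain the exact factor, we show that the error of the τ approximation is governed by a dilation invariant operator on the half-line. The invariance rules out the non-real eigenvalues that this error could otherwise create.

Several tools are borrowed. Temporal symbols and exponential weights come from the theory of waveform relaxation [13, 15]. The use of dilations follows [1, 2], and the localization in Lemma 4 is the IMS formula [4]. The positivity in that lemma is a discrete counterpart of a comparison theorem of Musina and Nazarov [16]. The lower bound adapts the theory of GMRES for normal matrices [5, 6].

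Section 2 describes the discrete problem. Section 3 defines the preconditioner and proves the main theorem. Section 4 discusses implementation and evaluates the factors, and Section 5 concludes. The appendices verify our assumption on the spatial schemes.

## 2 Discretization of (1.1) and the all-at-once system

Throughout, $\|\cdot\|$ is the Euclidean or $L^2$ norm, or the induced operator norm. We write $X\preceq Y$ if $Y-X$ is positive semi-definite. Positive constants $c,C$ may depend on the data of (1.1), the scheme and other fixed parameters. They never depend on the mesh or the iteration number.

### 2.1 Temporal discretization

Let $\mu=t_{\rm f}/N$. The L1 scheme gives the lower triangular Toeplitz matrix $T\in\mathbb R^{N\times N}$ with first column $(l_0,\dots,l_{N-1})^{\rm T}$, where
$$l_0=\frac{\mu^{-\alpha}}{\Gamma(2-\alpha)},\qquad l_k=l_0\left[(k+1)^{1-\alpha}-2k^{1-\alpha}+(k-1)^{1-\alpha}\right]<0\quad(k\ge1).$$
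We have $\sum_{k\ge0}l_k=0$, and hence $T+T^{\rm T}\succeq0$. Denote
$$\ell(\zeta)=\sum_{k\ge0}l_k\zeta^k,\qquad \Sigma=\{z:|\arg z|\le\alpha\pi/2\}\cup\{0\}.$$

**Lemma 1.**

(i) For $|\zeta|\le1$, $\ell(\zeta)\in\Sigma$ and $|\ell(\zeta)|\le2l_0$. Moreover, $\mu^\alpha\ell(e^{-\mathrm i\theta})/(\mathrm i\theta)^\alpha\to1$ as $\theta\to0$.

(ii) For each $R>0$ there are $\mu_0,C>0$ with the following property. If $\mu\le\mu_0$, then some $r\in(0,1)$ satisfies $r^{-N}\le C$ and $|\ell(\zeta)|\ge R$ on $|\zeta|=r$.

(iii) For each real $\theta$ there is a unit vector $y\in\mathbb C^N$ such that
$$\|(T-\ell(e^{-\mathrm i\theta}))y\|+\|(T-\ell(e^{-\mathrm i\theta}))^*y\|\le C,$$
with $C$ independent of $\theta$.

**Proof.** (i) The proof of [9, Lemma 5.1] gives, for $0<|\theta|\le\pi$,
$$\mu^\alpha\ell(e^{-\mathrm i\theta})=4\sin^2\frac\theta2\sum_{k\in\mathbb Z}\frac{(\mathrm i(\theta+2\pi k))^\alpha}{(\theta+2\pi k)^2}.$$
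This yields the limit and shows that $\ell$ maps the unit circle into $\Sigma$. Since $\Sigma$ is convex, the Poisson formula extends the inclusion to the disk. Finally, $\sum|l_k|=2l_0$.

(ii) Let $r=2^{-1/q}$, where $q$ is a positive integer. On $|\zeta|=r$,
$$\operatorname{Re}\ell(\zeta)\ge\sum_{k\ge1}|l_k|(1-r^k)\ge\frac12\sum_{k\ge q}|l_k|\ge\frac{(q\mu)^{-\alpha}}{2\Gamma(1-\alpha)}.$$
Define $\mu_0$ by $\mu_0^{-\alpha}=2\Gamma(1-\alpha)R$ and take $q=\lfloor\mu_0/\mu\rfloor$. Then $|\ell(\zeta)|\ge R$ and $r^{-N}\le2^{2t_{\rm f}/\mu_0}$.

(iii) Let $\chi_k=\sin(\pi k/(N+1))$ for $1\le k\le N$, and $\chi_k=0$ otherwise. Put $y_k=e^{\mathrm ik\theta}\chi_k$, so that $\|y\|^2=(N+1)/2$. Since $|l_q|\le C\mu^{-\alpha}q^{-1-\alpha}$, the $k$th entries of the two vectors in question have modulus at most
$$\sum_{q\ge1}|l_q||\chi_{k\mp q}-\chi_k|\le\sum_{q\ge1}|l_q|\min\{1,\pi q/N\}\le C(\mu N)^{-\alpha}=Ct_{\rm f}^{-\alpha}.$$
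Normalizing $y$ finishes the proof. ∎

### 2.2 Space discretization

Let $h_i=(\hat a_i-\check a_i)/(m_i+1)$ and $\bar h=\max_ih_i^{\beta_i}$. A Riesz derivative of order $\beta$ is replaced by $-h^{-\beta}W$, where $W=W_m^{(\beta)}=[w_{|p-q|}]_{p,q=1}^m$. We assume two properties of the weights for each $\beta=\beta_i$. The first is the assumption of [10].

**Property 1.** We have $w_0>0$, $w_k\le w_{k+1}\le0$ for $k\ge1$, and
$$\inf_{m\ge1}(m+1)^\beta\Big(w_0+2\sum_{k=1}^{m-1}w_k\Big)>0.$$

**Property 2.** Let $s=\sin(\pi\beta/2)$.

(i) There is a continuous $\omega\ge0$ on $[0,\infty)$, with $\omega(0)=1$, such that
$$w_k=-\frac s\pi\int_0^\infty e^{-kt}t^\beta\omega(t)\,dt\qquad(k\ge2).$$

(ii) The function $F(\theta)=w_0+2\sum_{k\ge1}w_k\cos k\theta$ is positive on $(0,\pi]$, and $F(\theta)/\theta^\beta\to1$ as $\theta\to0^+$.

(iii) Every finitely supported real sequence $(u_p)_{p\ge1}$ satisfies
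$$-\sum_{p,q}w_{p+q}u_pu_q\le s\sum_{p,q}w_{|p-q|}u_pu_q.$$

Both properties hold for the schemes of [3], [14] and [18]. Property 1 is verified in [10], and Property 2 in our appendices. Parts (i) and (ii) imply
$$|w_k|\le Ck^{-1-\beta}\quad(k\ge1),\qquad c\theta^\beta\le F(\theta)\le C\theta^\beta\quad(0<\theta\le\pi).\tag{2.1}$$

### 2.3 All-at-once system

Let $J=\prod_im_i$ and $\eta_i=c_ih_i^{-\beta_i}$. The discrete problem is
$$Au=f,\qquad A=B\otimes I_N+I_J\otimes T,\qquad B=\sum_{i=1}^d\eta_i\,I\otimes W_{m_i}^{(\beta_i)}\otimes I,$$
where the $i$th term of $B$ acts in the $i$th spatial direction. Note that $\eta_i(m_i+1)^{-\beta_i}$ does not depend on the mesh.

## 3 The τ preconditioner and the convergence factor of GMRES

Put $n=m+1$ and $\theta_j=j\pi/n$. The τ approximation of $W$ is $\tau(W)=W+G$, where
$$G_{pq}=\begin{cases}-w_{p+q},&p+q<m,\\-w_{2n-p-q},&2n-p-q<m,\\0,&\text{otherwise}.\end{cases}$$
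It is diagonalized by the symmetric orthogonal matrix $S=[\sqrt{2/n}\sin p\theta_j]_{j,p=1}^m$, with eigenvalues $w_0+2\sum_{k=1}^{m-1}w_k\cos k\theta_j$. For $\eta>0$, define
$$B_\tau=\sum_{i=1}^d\eta_i\,I\otimes\tau(W_{m_i}^{(\beta_i)})\otimes I,\qquad P=\eta B_\tau\otimes I_N+I_J\otimes T,$$
$$P_r=(\eta B_\tau)^{1/2}\otimes I_N,\qquad P_l=PP_r^{-1},\qquad M=P_l^{-1}AP_r^{-1}.$$
These are the preconditioners of [10], where the factor $\eta=\sqrt3/2$ is absorbed into $B_\tau$. We also write $E=B_\tau-B$ and $\hat E=B_\tau^{-1/2}EB_\tau^{-1/2}$.

**Lemma 2** (see [7, 10]). Under Property 1, $\tau(W)\succeq cn^{-\beta}I$ and $\frac12\tau(W)\preceq W\preceq\frac32\tau(W)$. Hence $\|\hat E\|\le\frac12$, and $B_\tau\succeq\check cI$ with $\check c>0$ independent of the mesh.

Let $r_j$ and $\hat r_j$ be the residuals of unrestarted GMRES for $P^{-1}Au=P^{-1}f$ and $M\hat u=P_l^{-1}f$, with initial guesses related by $\hat u_0=P_ru_0$. Let $\mathcal P_j$ be the set of polynomials $p$ of degree at most $j$ with $p(0)=1$. The worst-case two-sided residual is
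$$R_j=\sup_{\hat r_0\in\mathbb R^{NJ}\setminus\{0\}}\frac{\|\hat r_j\|}{\|\hat r_0\|},\qquad \|\hat r_j\|=\min_{p\in\mathcal P_j}\|p(M)\hat r_0\|.$$
Since $M$ and $\hat r_0$ are real, allowing complex coefficients does not change the minimum.

Direct calculation gives
$$M=I+D\big[((1-\eta)I-\hat E)\otimes I_N\big],\qquad D=(\eta I+B_\tau^{-1}\otimes T)^{-1}.\tag{3.1}$$
The symmetric part of $B_\tau^{-1}\otimes T$ is positive semi-definite, so $\|D\|\le1/\eta$.

**Proposition 1.** Under Property 1, on every mesh,
$$R_j\le\Big(\frac{|1-\eta|+1/2}{\eta}\Big)^j,\qquad \|r_j\|\le\frac{R_j}{\eta\check c}\|f-Au_0\|.$$

**Proof.** For the first bound, use $p(\lambda)=(1-\lambda)^j$ and (3.1). As in [10], the identity $p(P^{-1}A)r_0=P_r^{-1}p(M)\hat r_0$ gives $\|r_j\|\le(\eta\check c)^{-1/2}\|\hat r_j\|$. Finally, $\hat r_0=P_l^{-1}(f-Au_0)$, and $P_l^{-1}=\eta P_r^{-1}D$ has norm at most $(\eta\check c)^{-1/2}$. ∎

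This already gives the factor $1/2$ at $\eta=1$ and $\sqrt3-1$ at $\eta=\sqrt3/2$. We now turn to the exact factor.

### 3.1 Two sets and their convergence factors

Let $K\not\ni0$ be a compact connected set with more than one point and with connected complement. Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disk, fixing $\infty$. The convergence factor of $K$ is $\rho_K=1/|\Phi(0)|$. We use two classical facts (see [5]):
$$\lim_{j\to\infty}\Big(\min_{p\in\mathcal P_j}\max_K|p|\Big)^{1/j}=\rho_K,\qquad |p(\lambda)|\le|\Phi(\lambda)|^j\max_K|p|\quad(p\in\mathcal P_j,\ \lambda\notin K).\tag{3.2}$$

Define
$$\kappa=1+\max_i\sin\frac{\pi\beta_i}2,\qquad g=1-\frac1\kappa,\qquad \nu=\frac2{2-\alpha},$$
$$a_0=\min\Big\{1,\frac1{\kappa\eta}\Big\},\qquad a=\min\Big\{1,\frac1\eta\Big\},\qquad b=\max\Big\{1,\frac1\eta\Big\}.$$
For $0<x\le y$, the lens with vertices $x$ and $y$ is
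$$\Lambda(x,y)=\{x,y\}\cup\Big\{\lambda:\Big|\arg\frac{x-\lambda}{y-\lambda}\Big|\ge\pi-\frac{\alpha\pi}2\Big\}.$$
Put
$$K_\eta=[a_0,a]\cup\Lambda(a,b),\qquad \bar K_\eta=\Lambda(a_0,b),$$
and let $\rho(\eta)$ and $\bar\rho(\eta)$ be the convergence factors of these sets. Both sets contain $[a_0,b]$, and $K_1=[1/\kappa,1]$.

**Lemma 3.** We have
$$\rho(1)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \bar\rho(\eta)=\frac{b^{\nu/2}-a_0^{\nu/2}}{b^{\nu/2}+a_0^{\nu/2}}.$$
For $\eta\ne1$,
$$\rho(\eta)=\frac{1-t}{1+t}>\rho(1),\qquad\text{where}\quad t=\sqrt{\frac{(a/b)^\nu-v^\nu}{1-v^\nu}},\quad v=\frac{a-a_0}{b-a_0}.$$

**Proof.** The value $\rho(1)$ is the classical factor of an interval. Let $\eta\neq1$. The map $w=(a-\lambda)/(b-\lambda)$ sends the exterior of $K_\eta$ onto the sector $|\arg w|<\pi/\nu$ slit along $(0,v]$. It sends $\infty$ to $1$ and $0$ to $a/b$. Thus
$$t(\lambda)=\big[(w^\nu-v^\nu)/(1-v^\nu)\big]^{1/2}$$
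maps that exterior onto the right half-plane, and $\Phi=(1+t(\lambda))/(1-t(\lambda))$. This gives $\rho(\eta)$. The same calculation without a slit gives $\bar\rho(\eta)$.

Since $x^\nu$ is strictly convex,
$$t^2<\frac{a/b-v}{1-v}=\frac{a_0}b\le\frac1\kappa .$$
Therefore $\rho(\eta)>\rho(1)$. ∎

### 3.2 The one-dimensional matrices

In this subsection $\beta$ is fixed, $\tau=\tau(W)$ and $g_\beta=s/(1+s)$. Note that $g=\max_ig_{\beta_i}$. Define
$$\varphi_t(\theta)=\frac{\sin\theta}{2(\cosh t-\cos\theta)},\qquad \Psi(\theta,\theta')=\frac s\pi\int_0^\infty\varphi_t(\theta)\varphi_t(\theta')t^\beta\omega(t)\,dt,$$
$$\Delta=\operatorname{diag}(F(\theta_j))_{j=1}^m,\qquad H=\Big[\frac2n\big(1+(-1)^{j+k}\big)\Psi(\theta_j,\theta_k)\Big]_{j,k=1}^m.$$

**Lemma 4.**

(i) $H\succeq0$ and $\|S\tau S-\Delta\|+\|SGS-H\|\le Cn^{-\beta}$.

(ii) $-Cn^{-\beta}I\preceq G\preceq g_\beta\tau+Cn^{-\beta}I$.

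**Proof.** (i) The bound on $S\tau S-\Delta$ follows from (2.1). Let $G^L=[-w_{p+q}]$ and $G^R=[-w_{2n-p-q}]$. The entries of $G-G^L-G^R$ are $O(n^{-1-\beta})$, so its norm is $O(n^{-\beta})$.

Put $v_t(p)=\sinh((n-p)t)/\sinh(nt)$ and $v_t'(p)=v_t(n-p)$ for $1\le p\le m$. Then
$$0\le e^{-pt}-v_t(p)=e^{-nt}\frac{\sinh pt}{\sinh nt}\le e^{-nt}.$$
By Property 2(i), the positive semi-definite matrix
$$\tilde G=\frac s\pi\int_0^\infty\big(v_tv_t^{\rm T}+v_t'v_t'^{\rm T}\big)t^\beta\omega(t)\,dt$$
differs from $G^L+G^R$ by at most $4|w_n|$ in each entry. Hence $\|G-\tilde G\|\le Cn^{-\beta}$.

We have $\operatorname{tridiag}(-1,2\cosh t,-1)v_t=e_1$. Therefore $(Sv_t)_j=\sqrt{2/n}\,\varphi_t(\theta_j)$ and $(Sv_t')_j=(-1)^{j+1}(Sv_t)_j$. It follows that $S\tilde GS=H$.

(ii) The lower bound follows from (i). For the upper bound, choose Lipschitz functions on $[0,1]$ with $\chi_1^2+\chi_2^2=1$, $\chi_1=1$ on $[0,1/3]$ and $\chi_2=1$ on $[2/3,1]$. Put $X_k=\operatorname{diag}(\chi_k(p/n))$.

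The entries of $G^L-X_1G^LX_1$ vanish unless $p+q>n/3$, so this matrix has norm $O(n^{-\beta})$. By reflection, so does $G^R-X_2G^RX_2$. Property 2(iii) and its reflection give
$$X_1G^LX_1+X_2G^RX_2\preceq s(X_1WX_1+X_2WX_2).$$
The matrix $W-X_1WX_1-X_2WX_2$ has entries
$$\tfrac12w_{|p-q|}\sum_{k=1}^2\big(\chi_k(p/n)-\chi_k(q/n)\big)^2.$$
Its absolute row sums are at most $Cn^{-2}\sum_{k=1}^nk^{1-\beta}\le Cn^{-\beta}$. Hence $G\preceq sW+Cn^{-\beta}I$. Substituting $W=\tau-G$ proves (ii). ∎

Next we introduce the limiting operator. Let $\mathcal G$ be the integral operator on $L^2(0,\infty)$ with kernel
$$\mathcal G(\xi,\xi')=\frac{2s}{\pi^2}\int_0^\infty\frac{(\xi\xi')^{1-\beta/2}\,t^\beta}{(t^2+\xi^2)(t^2+\xi'^2)}\,dt.$$
Dropping the smaller of $\xi^2,\xi'^2$ from the denominator shows that this kernel is at most a constant times
$$\mathcal K(\xi,\xi')=(\xi\xi')^{1-\beta/2}\max\{\xi,\xi'\}^{\beta-3}.$$
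The kernel $\mathcal K$ is homogeneous of degree $-1$. It defines a bounded operator on $L^2$, by the Schur test with the function $\xi^{-1/2}$.

Let $Y(\xi)=(\xi^\beta/(1+\xi^\beta))^{1/2}$ and $\mathcal G'=Y\mathcal GY$. Since $\int_0^\infty\mathcal K(\xi,\xi')^2d\xi'=C/\xi$,
$$(1+\xi^\beta)^{-1}Y(\xi)\mathcal K(\xi,\xi')\in L^2((0,\infty)^2).\tag{3.3}$$

**Lemma 5.**

(i) $\mathcal G$ is self-adjoint with spectrum $[0,g_\beta]$.

(ii) If $\gamma\in\mathbb C\setminus[1/g_\beta,\infty)$ and $\zeta\in\mathbb C\setminus(-\infty,0]$, then the following operator is invertible:
$$\mathcal F(\zeta)=I-\gamma\frac{\xi^\beta+1}{\xi^\beta+\zeta}\mathcal G'.$$

**Proof.** (i) We have $\mathcal G=\frac{2s}{\pi^2}V^*V$, where $V$ has kernel $t^{\beta/2}\xi^{1-\beta/2}/(t^2+\xi^2)$. This kernel is homogeneous of degree $-1$. The unitary Mellin transform therefore turns $V$ into multiplication by
$$\int_0^\infty\frac{\xi^{(1-\beta)/2+\mathrm iy}}{1+\xi^2}\,d\xi=\frac{\pi}{2\sin\big(\pi(3-\beta)/4+\mathrm i\pi y/2\big)},\qquad y\in\mathbb R.$$
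The sine has squared modulus $(\cosh\pi y+s)/2$. So $\mathcal G$ becomes multiplication by $s/(\cosh\pi y+s)$, whose range is $(0,g_\beta]$.

(ii) Since $0\preceq\mathcal G'\preceq g_\beta I$, the operator $\mathcal F(1)$ is invertible. The difference
$$\mathcal F(\zeta)-\mathcal F(1)=-\gamma(1-\zeta)(\xi^\beta+\zeta)^{-1}\mathcal G'$$
is analytic in $\zeta$, and it is compact by (3.3). We apply the analytic Fredholm theorem [17, Theorem VI.14]. It shows that $\mathcal F(\zeta)$ is invertible outside a discrete subset of $\mathbb C\setminus(-\infty,0]$, and that it has a nontrivial null space at each point of that subset.

Suppose that $\mathcal F(\zeta)u=0$ with $u\ne0$. Then $v=Yu$ is a nonzero $L^2$ solution of
$$v=\gamma\frac{\xi^\beta}{\xi^\beta+\zeta}\mathcal Gv.\tag{3.4}$$
Conversely, a nonzero $L^2$ solution of (3.4) gives the null vector $Y^{-1}v=\gamma\frac{\xi^\beta+1}{\xi^\beta+\zeta}Y\mathcal Gv\in L^2$.

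The operator $\mathcal G$ commutes with dilations. Hence, for every $r>0$, the function $v(\cdot/r)$ solves (3.4) with $r^\beta\zeta$ in place of $\zeta$. The exceptional set would thus contain a whole ray. Since it is discrete, it is empty. ∎

We now connect $\mathcal G$ with $\hat H=\Delta^{-1/2}H\Delta^{-1/2}$. For $\theta\in(0,\pi)$, we have $0\le\varphi_t(\theta)\le C\theta/(t^2+\theta^2)$ when $t\le1$, and $0\le\varphi_t(\theta)\le C\theta e^{-t}$ when $t\ge1$. By Property 2(i) with $k=2$, the range $t\ge1$ contributes $O(\theta\theta')$ to $\Psi$. Together with (2.1), this gives
$$0\le\frac{\Psi(\theta,\theta')}{\sqrt{F(\theta)F(\theta')}}\le C\mathcal K(\theta,\theta').\tag{3.5}$$
Suppose that $\epsilon\to0$, $\theta/\epsilon\to\xi>0$ and $\theta'/\epsilon\to\xi'>0$. Rescaling $t$ by $\epsilon$ in the range $t\le1$ and using dominated convergence, we obtain
$$\frac{2\epsilon}\pi\,\frac{\Psi(\theta,\theta')}{\sqrt{F(\theta)F(\theta')}}\to\mathcal G(\xi,\xi').\tag{3.6}$$

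Consider a sequence of pairs $(n,\epsilon)$ with
$$\epsilon\to0,\qquad n\epsilon\to\infty.\tag{3.7}$$
The matrices $\Delta$ and $H$ split into two blocks according to the parity of the index. Fix one block, and put $\xi_j=\theta_j/\epsilon$ and $\varsigma=2\pi/(n\epsilon)$. Identify $e_j$ with $\varsigma^{-1/2}$ times the indicator function of $[\xi_j,\xi_j+\varsigma)$. This embeds the block isometrically in $L^2(0,\infty)$. A matrix $X$, extended by zero on the orthogonal complement, becomes the integral operator with piecewise constant kernel $X_{jk}/\varsigma$.

On the $j$th cell, $\xi_j\le\xi\le3\xi_j$. By (3.5) and (3.6), the kernel of $\hat H$ is therefore bounded by $C\mathcal K$ and converges pointwise to that of $\mathcal G$. Applying dominated convergence first in $\xi'$ and then in $\xi$ yields
$$\hat H\to\mathcal G\quad\text{strongly}.\tag{3.8}$$

**Lemma 6.** Let $\gamma$ and $\zeta$ be as in Lemma 5(ii). Along any sequence satisfying (3.7), the matrices $\epsilon^{-\beta}(\tau-\gamma G)+\zeta I$ are eventually invertible, with bounded inverses.

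**Proof.** By Lemma 4(i), replacing $S\tau S$ and $SGS$ by $\Delta$ and $H$ causes an error $O((n\epsilon)^{-\beta})=o(1)$. So it suffices to treat $\epsilon^{-\beta}(\Delta-\gamma H)+\zeta$ on one parity block. Put
$$L=\epsilon^{-\beta}\Delta,\qquad H'=(L+1)^{-1/2}\epsilon^{-\beta}H(L+1)^{-1/2},\qquad Z=(L+\zeta)^{-1}H'.$$
Then
$$\epsilon^{-\beta}(\Delta-\gamma H)+\zeta=(L+\zeta)(L+1)^{-1/2}\big[I-\gamma H'-\gamma(1-\zeta)Z\big](L+1)^{1/2}.$$
The two outer factors have bounded inverses, so only the bracket needs attention.

The kernel of $H'$ is bounded by $CY(\xi)\mathcal K(\xi,\xi')$ and converges pointwise to that of $\mathcal G'$. Thus $H'\to\mathcal G'$ strongly. Lemma 4 gives $0\preceq H'\preceq(g_\beta+o(1))I$. Hence the inverses $(I-\gamma H')^{-1}$ are eventually bounded, and they converge strongly to $\mathcal F(1)^{-1}$.

By (3.3) and dominated convergence, $Z\to(\xi^\beta+\zeta)^{-1}\mathcal G'$ in the Hilbert–Schmidt norm. A strongly convergent sequence, multiplied on the right by a compact operator, converges in norm. Therefore
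$$I-\gamma(1-\zeta)(I-\gamma H')^{-1}Z\to\mathcal F(1)^{-1}\mathcal F(\zeta)$$
in norm. The limit is invertible by Lemma 5, so the bracket eventually has bounded inverses. ∎

**Lemma 7.** Let $x\in[0,g_\beta]$ and $n\to\infty$. There are nonzero vectors $u\in\mathbb C^m$ such that
$$\|\tau^{-1/2}(G-x\tau)u\|+n^{-\beta/2}\|u\|=o(\|\tau^{1/2}u\|).$$
For $x=0$, one may take $u=Se_j$ with any $j=j(n)\le m$ that tends to infinity.

**Proof.** It suffices to find unit vectors $y$ with
$$\|(\hat H-x)y\|\to0,\qquad n^{-\beta/2}\|\Delta^{-1/2}y\|\to0.\tag{3.9}$$
Indeed, put $u=S\Delta^{-1/2}y$. Lemmas 2 and 4(i) give $S\Delta S\preceq C\tau$, $\|\tau^{1/2}u\|\to1$ and
$$\|\tau^{-1/2}(G-x\tau)u\|\le C\|(\hat H-x)y\|+Cn^{-\beta/2}\|u\|\to0.$$

Given $\delta>0$, Lemma 5(i) provides a unit function $\psi\in C_c(0,\infty)$ with $\|(\mathcal G-x)\psi\|<\delta$. Take $\epsilon=n^{-1/2}$, and let $y$ be the normalized projection of $\psi$ onto the embedded block. Then $y\to\psi$, so (3.8) gives $\limsup\|(\hat H-x)y\|\le\delta$. Also, $n^{-\beta/2}\|\Delta^{-1/2}y\|\le C_\psi(n\epsilon)^{-\beta/2}\to0$. A diagonal choice with $\delta\to0$ gives (3.9).

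For $x=0$ and $y=e_j$, (3.5) gives $\|\hat He_j\|^2\le C\sum_{k\ge1}\mathcal K(j,k)^2\le C/j$. Moreover, $n^{-\beta/2}F(\theta_j)^{-1/2}\le Cj^{-\beta/2}$. So (3.9) holds again. ∎

### 3.3 Resolvent estimates in $d$ dimensions

Let $\mathscr C\supset[0,\infty)$ be a closed convex cone in $\mathbb C$. Suppose that $\operatorname{Re}(e^{\mathrm i\phi}w)\ge c|w|$ on $\mathscr C$, for some real $\phi$ and some $c>0$. We call a sequence of square matrices $X$ *admissible* if

(a) the numerical range of $X$ lies within distance $o(1)$ of $\mathscr C$;

(b) for each $\zeta\notin[0,\infty)$, the matrices $\zeta-X$ are eventually invertible, with bounded inverses.

By a Neumann series and a finite covering, (b) then holds uniformly on compact subsets of $\mathbb C\setminus[0,\infty)$.

**Lemma 8.** If $X_1$ and $X_2$ are admissible sequences for the same cone, then so is $X_1\otimes I+I\otimes X_2$.

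**Proof.** Condition (a) holds because $\mathscr C+\mathscr C=\mathscr C$.

Let $Z$ be a closed set that misses $[0,\infty)$ and on which $\operatorname{Re}(e^{\mathrm i\phi}\zeta)$ is bounded above. Every admissible sequence eventually satisfies
$$\|(\zeta-X)^{-1}\|\le C/(1+|\zeta|),\qquad\zeta\in Z.\tag{3.10}$$
For large $|\zeta|$ this follows from (a), since then $\operatorname{dist}(\zeta,\mathscr C)\ge c|\zeta|$. On the remaining compact part it follows from (b).

Fix $z\notin[0,\infty)$, put $\delta=\frac12\operatorname{dist}(z,[0,\infty))$, and define
$$U=\{\zeta:\operatorname{dist}(\zeta,[0,\infty))<\delta\}\cup\{\zeta:\operatorname{Re}(e^{\mathrm i\phi}\zeta)>|z|+1\}.$$
Since $\cos\phi>0$, both $\mathbb C\setminus U$ and $z-\overline U$ meet the conditions on $Z$. Hence, eventually, the spectrum of $X_1$ lies in $U$, and $(z-\zeta-X_2)^{-1}$ is analytic near $\overline U$. Cauchy's formula gives
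$$(z-X_1\otimes I-I\otimes X_2)^{-1}=\frac1{2\pi\mathrm i}\int_{\partial U}(\zeta-X_1)^{-1}\otimes(z-\zeta-X_2)^{-1}\,d\zeta.$$
There is no contribution from infinity, because for fixed matrices the integrand is $O(|\zeta|^{-2})$.

The contour consists of a part of finite length and two half-lines. On it, (3.10) bounds the integrand by $C(1+|\zeta|)^{-2}$, uniformly along the sequence. This proves (b). ∎

For $z\in\Sigma$, replace $T$ by $z$ in (3.1) to obtain
$$M_z=I+(\eta I+zB_\tau^{-1})^{-1}\big((1-\eta)I-\hat E\big)=B_\tau^{1/2}(\eta B_\tau+z)^{-1}(B+z)B_\tau^{-1/2}.$$
By Lemma 2, $\|M_z\|\le C_0$, where $C_0$ depends only on $\eta$.

**Proposition 2.** Let $Z\subset\mathbb C$ be compact.

(i) If $Z\cap K_\eta=\emptyset$, there are $R,\delta,C>0$ such that $\|(M_z-\lambda)^{-1}\|\le C$ whenever $\lambda\in Z$, $z\in\Sigma$ and $R\le|z|\le\delta/\bar h$.

(ii) If $Z\cap\bar K_\eta=\emptyset$, the same holds without the upper bound on $|z|$.

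**Proof.** Suppose that a statement fails. By compactness of $Z$, there are a fixed $\lambda\in Z$ and a sequence of meshes and points $z\in\Sigma$ along which the smallest singular value of $M_z-\lambda$ tends to zero. Along this sequence $|z|\to\infty$, and in case (i) also $|z|\bar h\to0$.

Note that $\lambda\ne1$ and $\lambda\ne1/\eta$. Put
$$Q=B+z-\lambda(\eta B_\tau+z)=(1-\lambda\eta)B_\tau-E+(1-\lambda)z.$$
We have $(1-\lambda)(\eta B_\tau+z)=Q+E-(1-\eta)B_\tau$. So, whenever $Q$ is invertible,
$$(M_z-\lambda)^{-1}=\frac1{1-\lambda}\Big[I+B_\tau^{1/2}Q^{-1}B_\tau^{1/2}\big(\hat E-(1-\eta)I\big)\Big].$$
To reach a contradiction, it suffices to show that $B_\tau^{1/2}Q^{-1}B_\tau^{1/2}$ eventually exists and is bounded. By Lemma 4(ii), each unit vector $u$ satisfies
$$u^*Eu=x\,u^*B_\tau u+O(1)\quad\text{for some }x\in[0,g],\tag{3.11}$$
with an error uniform in $u$ and in the mesh.

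*Case (i).* Write $Q=(1-\lambda\eta)|z|(X+\zeta)$, where
$$\gamma=\frac1{1-\lambda\eta},\qquad X=\frac{B_\tau-\gamma E}{|z|},\qquad \zeta=\frac{1-\lambda}{1-\lambda\eta}\,\frac z{|z|}.$$
Since $\lambda\notin[1/(\kappa\eta),1/\eta]$, we have $\gamma\notin[1/g,\infty)$. Since $\lambda\notin\Lambda(a,b)$, the points $\zeta$ stay in a compact subset of $\mathbb C\setminus(-\infty,0]$.

The segment $\{1-\gamma x:0\le x\le g\}$ contains $1$ and avoids $0$. It therefore generates a cone $\mathscr C$ of the kind above, with some angle $\phi$. The matrix $X$ is the Kronecker sum of the matrices
$$X_i=\epsilon_i^{-\beta_i}(\tau_i-\gamma G_i),\qquad \epsilon_i=(|z|/\eta_i)^{1/\beta_i},$$
where $\tau_i$ and $G_i$ belong to the $i$th direction. Each pair $(m_i+1,\epsilon_i)$ satisfies (3.7). So each $X_i$ is admissible, by Lemmas 4(ii) and 6. By Lemma 8, $X$ is admissible, and $\mathcal R_\zeta=(X+\zeta)^{-1}$ is eventually bounded.

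Put $V=(I+B_\tau/|z|)^{1/2}$. By (3.11), eventually $\operatorname{Re}\big(e^{\mathrm i\phi}u^*(X+1)u\big)\ge c\|Vu\|^2$ for all $u$. Thus $V\mathcal R_1V$ is bounded. Since $V\succeq I$, so are $V\mathcal R_1$ and $\mathcal R_1V$. The identity
$$\mathcal R_\zeta=\mathcal R_1+(1-\zeta)\mathcal R_1^2+(1-\zeta)^2\mathcal R_1\mathcal R_\zeta\mathcal R_1$$
now shows that $V\mathcal R_\zeta V$ is bounded. Hence so is $B_\tau^{1/2}Q^{-1}B_\tau^{1/2}$.

*Case (ii).* By (3.11), each unit vector $u$ satisfies
$$u^*Qu=\eta(y-\lambda)\,u^*B_\tau u+(1-\lambda)z+O(1)\quad\text{for some }y\in[a_0,b].$$
Since $\lambda\notin\Lambda(a_0,b)$, the segment $[a_0,b]-\lambda$ avoids the origin and subtends there an angle $\psi<\pi-\alpha\pi/2$. It also contains $1-\lambda$. Therefore this segment and $(1-\lambda)\Sigma$ lie in a common sector of opening at most $\max\{\psi+\alpha\pi/2,\alpha\pi\}<\pi$. For a suitable $\phi$ and large $|z|$, it follows that
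$$\operatorname{Re}(e^{\mathrm i\phi}u^*Qu)\ge c(u^*B_\tau u+|z|)-C\ge c\,u^*B_\tau u.$$
Hence $\|B_\tau^{1/2}Q^{-1}B_\tau^{1/2}\|\le1/c$. ∎

### 3.4 The convergence factor of GMRES

The next result shows that the whole boundary of $K_\eta$ affects convergence.

**Proposition 3.** Let $\lambda\in\partial K_\eta$. Along any sequence of meshes with $\mu\to0$ and $\bar h\to0$, there are unit vectors $q$ such that
$$\|(M-\lambda)q\|+\|(M-\lambda)^*q\|\to0.\tag{3.12}$$

**Proof.** The set of all $\lambda$ with this property is closed, by a diagonal argument. It is invariant under conjugation because $M$ is real.

Let $x\in[0,g]$ and $w\in\Sigma$. Suppose that unit vectors $q=v\otimes y$, with $\|v\|=\|y\|=1$, satisfy
$$(\hat E-x)v\to0,\qquad (B_\tau^{-1}\otimes T-w)q\to0,\qquad (B_\tau^{-1}\otimes T-w)^*q\to0.\tag{3.13}$$
Since $D$ and $\hat E$ are bounded, (3.1) gives (3.12) with $\lambda=(1-x+w)/(\eta+w)$. Taking $w=0$ gives the interval $[1/(\kappa\eta),1/\eta]$. Taking $x=0$ and $w=re^{\mathrm i\alpha\pi/2}$ with $r>0$ gives, after conjugation and closure, the boundary of $\Lambda(a,b)$. These two sets cover $\partial K_\eta$, so it suffices to establish (3.13) in these two cases.

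Relabel the directions so that $g=g_{\beta_1}$. Let $u$ be the tensor product of a vector from Lemma 7 in direction 1 and the first sine vector in every other direction. Put $v=B_\tau^{1/2}u/\|B_\tau^{1/2}u\|$. Write $B_\tau=\sum_iB_i$ and $E=\sum_iE_i$ according to direction. Since $B_\tau^{-1}\preceq B_i^{-1}$,
$$\|B_\tau^{-1/2}(E-xB_\tau)u\|\le\sum_i\|B_i^{-1/2}(E_i-xB_i)u\|.$$
By Lemma 7, both the term $i=1$ and $\|u\|$ are $o(\|B_1^{1/2}u\|)$. For $i\ge2$, the vector $u$ is an eigenvector of $B_i$ with eigenvalue $O(1)$, by Lemma 4(i) and (2.1). So the $i$th term is $O(\|u\|)$, by Lemma 2. We conclude that
$$(\hat E-x)v\to0,\qquad B_\tau^{-1/2}v\to0.$$

For $w=0$, take $y$ from Lemma 1(iii) with $\theta=0$. Then $Ty$ and $T^{\rm T}y$ are bounded, while $B_\tau^{-1}v\to0$. This gives (3.13).

For $x=0$ and $w=re^{\mathrm i\alpha\pi/2}$, use the sine vector $Se_j$ in direction 1. Then $B_\tau v=\lambda_*v$, where $\lambda_*$ is of order $j^{\beta_1}$. Let $j\to\infty$ so slowly that $j\le m_1$ and $\lambda_*\mu^\alpha\to0$. Put $\theta=\mu(r\lambda_*)^{1/\alpha}$. Lemma 1(i) gives $\ell(e^{-\mathrm i\theta})/\lambda_*\to w$. Since $\lambda_*\to\infty$, the vector $y$ of Lemma 1(iii) gives (3.13). ∎

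**Theorem 9.** Assume Properties 1 and 2 in each direction, and fix $\eta>0$. Let $\rho(\eta)$ and $\bar\rho(\eta)$ be as in Lemma 3.

(i) For every $\varrho>\rho(\eta)$ there are $C,\delta>0$ with the following property. If $\mu\le\delta$ and $\bar h\le\delta\mu^\alpha$, then for every right-hand side, initial guess and $j\ge0$,
$$\|\hat r_j\|\le C\varrho^j\|\hat r_0\|,\qquad \|r_j\|\le C\varrho^j\|f-Au_0\|.\tag{3.14}$$

(ii) For every $\varrho>\bar\rho(\eta)$ there are $C,\delta>0$ such that (3.14) holds on all meshes with $\mu\le\delta$.

(iii) Along any sequence of meshes with $\mu\to0$ and $\bar h\to0$, we have $\liminf R_j\ge\rho(\eta)^j$ for each fixed $j$.

In particular, along any sequence of meshes with $\mu\to0$ and $\bar h/\mu^\alpha\to0$,
$$\lim_{j\to\infty}\big(\liminf R_j\big)^{1/j}=\lim_{j\to\infty}\big(\limsup R_j\big)^{1/j}=\rho(\eta).$$
The unique minimizer of $\rho$ is $\eta=1$, and
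$$\rho(1)=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}<3-2\sqrt2.$$

**Proof.** *Parts (i) and (ii).* Let $K=K_\eta$ in (i) and $K=\bar K_\eta$ in (ii). Choose $\sigma>1$ with $\sigma\rho_K<\varrho$. Apply Proposition 2 to
$$Z=\{\lambda:|\Phi(\lambda)|=\sigma\}\cup\{\lambda:|\Phi(\lambda)|\ge\sigma,\ |\lambda|\le C_0\}.$$
For every $z$ allowed there, the curve $|\Phi|=\sigma$ encloses the spectrum of $M_z$, and the resolvent is uniformly bounded on this curve. Let $p_j\in\mathcal P_j$ minimize $\max_K|p|$. Cauchy's formula and (3.2) give
$$\|p_j(M_z)\|\le C\sigma^j\max_K|p_j|\le C\varrho^j.\tag{3.15}$$

Take $r$ from Lemma 1(ii), with $R$ from Proposition 2. If the $\delta$ of the theorem is small enough, Lemma 1 shows that (3.15) applies to $z=\ell(\zeta)$ for all $|\zeta|=r$. In case (i), this uses $|\ell(\zeta)|\bar h\le2l_0\bar h\le2\delta/\Gamma(2-\alpha)$.

Let $L_N$ be the $N\times N$ lower shift matrix. The map $\sum_kX_k\zeta^k\mapsto\sum_kX_k\otimes L_N^k$ is an algebra homomorphism, and $T=\ell(L_N)$. By (3.1), it sends $p_j(M_{\ell(\zeta)})$ to $p_j(M)$.

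Conjugation by $I_J\otimes\operatorname{diag}(1,r,\dots,r^{N-1})$ replaces $L_N$ by $rL_N$. Up to a permutation, the resulting matrix is a finite section of the block Toeplitz operator with symbol $p_j(M_{\ell(re^{\mathrm i\theta})})$. Its norm is at most the supremum norm of that symbol. Hence
$$R_j\le\|p_j(M)\|\le r^{-N}\max_{|\zeta|=r}\|p_j(M_{\ell(\zeta)})\|\le C\varrho^j.\tag{3.16}$$
Together with Proposition 1, this proves (3.14).

*Part (iii).* Let $K=K_\eta$, and let $\varpi$ be the harmonic measure at $0$ of the complement of $K$ in the Riemann sphere. It is a probability measure on $\partial K$, without atoms and invariant under conjugation.

For $p\in\mathcal P_j$, the function $\log|p|-j\log|\Phi|$ is subharmonic and bounded above in this complement, including at infinity. Evaluating at $0$ gives $j\log\rho(\eta)\le\int\log|p|\,d\varpi$. By Jensen's inequality,
$$\min_{p\in\mathcal P_j}\int|p|^2d\varpi\ge\rho(\eta)^{2j}.$$

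This minimum is a continuous function of the Gram matrix of $1,\lambda,\dots,\lambda^j$, as long as that matrix is positive definite, which it is for $\varpi$. Fix $\varepsilon>0$, and approximate $\varpi$ by a finitely supported probability measure invariant under conjugation. We obtain more than $j$ distinct points $\lambda_k\in\partial K$, with weights $\pi_k>0$, such that
$$\min_{p\in\mathcal P_j}\sum_k\pi_k|p(\lambda_k)|^2\ge\rho(\eta)^{2j}-\varepsilon.\tag{3.17}$$

For each $\lambda_k$, take unit vectors $q_k$ from Proposition 3. Choose conjugate vectors at conjugate points. At real points, choose real vectors by normalizing the larger of the real and imaginary parts. For $k\ne l$,
$$(\lambda_k-\lambda_l)q_l^*q_k=q_l^*(\lambda_k-M)q_k+\big((M-\lambda_l)^*q_l\big)^*q_k\to0.$$
So the $q_k$ are asymptotically orthonormal.

The vector $\hat r_0=\sum_k\sqrt{\pi_k}\,q_k$ is real, and its norm tends to 1. Since $\|M\|$ is bounded, the Gram matrix of $\hat r_0,M\hat r_0,\dots,M^j\hat r_0$ converges to the Gram matrix of the discrete measure. Therefore $\|\hat r_j\|^2$ converges to the left side of (3.17). Letting $\varepsilon\to0$ proves (iii).

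The remaining statements follow from (i), (iii), Lemma 3 and $\kappa<2$. ∎

**Remark 1.** For $1/\kappa\le\eta\le1$, the bound in part (ii) is
$$\bar\rho(\eta)=\frac{\kappa^{1/(2-\alpha)}-1}{\kappa^{1/(2-\alpha)}+1}<\frac13.$$
For $\eta\le1/\kappa$, we have $K_\eta=\bar K_\eta$. In that range, the factor is exact on every sequence of meshes with $\mu,\bar h\to0$.

**Remark 2.** The constants $C$ and $\delta$ come from a compactness argument and are not explicit. The lower bound (iii) concerns the two-sided residual, through which both [10] and this paper control the single-sided solver. We do not claim a matching lower bound for $\|r_j\|$.

## 4 Implementation and values of the factor

The choice $\eta=1$ only removes a scalar from the algorithm of [10]. A product with $P^{-1}A$ therefore still costs $O(NJ\log(NJ))$ operations.

For $\eta=1$, the polynomials used in the proof of Theorem 9(i) are the normalized Chebyshev polynomials of $[1/\kappa,1]$. By (3.16) and the proof of Proposition 1, the Chebyshev iteration for $P^{-1}Au=P^{-1}f$ also satisfies the second bound in (3.14), under the same mesh conditions. This iteration uses a three-term recurrence with explicit parameters and needs no inner products.

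The table evaluates the formulas of Lemma 3 at the orders tested in [10]. Its entries are rounded formula values and are not measured rates.

| $\min_i\beta_i$ | $\alpha$ | $\rho(1)$ | $\rho(\sqrt3/2)$ | $\bar\rho(1)$ |
|---|---|---|---|---|
| 1.1 | 0.1 | 0.170 | 0.171 | 0.179 |
| 1.1 | 0.9 | 0.170 | 0.186 | 0.302 |
| 1.5 | 0.1 | 0.133 | 0.134 | 0.140 |
| 1.5 | 0.9 | 0.133 | 0.149 | 0.238 |
| 1.9 | 0.1 | 0.036 | 0.038 | 0.038 |
| 1.9 | 0.9 | 0.036 | 0.065 | 0.066 |

## 5 Conclusion

For spatial schemes with Properties 1 and 2, we have found the exact worst-case asymptotic factor of two-sided τ-preconditioned GMRES when $\mu\to0$ and $h_i^{\beta_i}/\mu^\alpha\to0$. The same factor bounds the convergence of the single-sided solver. The unscaled τ-matrix is the best choice in this sense, and its factor is below $0.172$ for all fractional orders and in every dimension. When $\eta>1/\kappa$ and the step sizes tend to zero in an arbitrary ratio, the factor lies between $\rho(\eta)$ and $\bar\rho(\eta)$, and we have not determined its exact value.

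## Appendix A. Verification of Property 2 for the scheme of [3]

The fractional centered difference has
$$w_k=\frac{(-1)^k\Gamma(\beta+1)}{\Gamma(\beta/2-k+1)\Gamma(\beta/2+k+1)},\qquad F(\theta)=|1-e^{\mathrm i\theta}|^\beta,$$
so (ii) holds. The reflection formula and the beta integral give
$$w_k=-\frac s\pi\int_0^1r^{k-1-\beta/2}(1-r)^\beta dr\qquad(k\ge1).$$
With $r=e^{-t}$, this is (i) for $t^\beta\omega(t)=(2\sinh(t/2))^\beta$.

For (iii), put $U(z)=\sum_pu_pz^{p-1}$ and $V(z)=(1-z)^{\beta/2}U(z)=\sum_{k\ge0}v_kz^k$. Hilbert's inequality and Parseval's identity give
$$\int_0^1V(r)^2dr=\sum_{k,l\ge0}\frac{v_kv_l}{k+l+1}\le\pi\sum_kv_k^2=\frac12\int_{-\pi}^\pi|1-e^{\mathrm i\theta}|^\beta|U(e^{\mathrm i\theta})|^2d\theta.\tag{A.1}$$
The last expression equals $\pi\sum w_{|p-q|}u_pu_q$. Since
$$-\sum w_{p+q}u_pu_q=\frac s\pi\int_0^1r^{1-\beta/2}V(r)^2dr\le\frac s\pi\int_0^1V(r)^2dr,$$
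part (iii) follows.

## Appendix B. Verification of Property 2 for the scheme of [14]

Put $d_k=(-1)^k\binom\beta k/(2\cos(\pi\beta/2))$. The shifted Grünwald weights are $w_0=2d_1$, $w_1=d_0+d_2$ and $w_k=d_{k+1}$ for $k\ge2$. The reflection formula and the beta integral give
$$w_k=-\frac s\pi\int_0^1r^{k-\beta}(1-r)^\beta dr\qquad(k\ge2).$$
This is (i) for $t^\beta\omega(t)=e^{(\beta-1)t}(1-e^{-t})^\beta$.

Summing the binomial series yields, for $0\le\theta\le\pi$,
$$F(\theta)=|1-e^{\mathrm i\theta}|^\beta\,\frac{\cos\big(\pi\beta/2+(1-\beta/2)\theta\big)}{\cos(\pi\beta/2)}.$$
The argument of the cosine in the numerator lies in $[\pi\beta/2,\pi]$. Hence (ii) holds, and $F(\theta)\ge|1-e^{\mathrm i\theta}|^\beta$.

The right side of (A.1) is therefore at most $\pi\sum w_{|p-q|}u_pu_q$. Since $-\sum w_{p+q}u_pu_q=\frac s\pi\int_0^1r^{2-\beta}V(r)^2dr$, part (iii) follows.

## Appendix C. Verification of Property 2 for the scheme of [18]

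Here $w_k$ is the centered fourth difference, at $x=k$, of the function $|x|^{3-\beta}/(2\cos(\pi\beta/2)\Gamma(4-\beta))$. The Fourier transform of this function is the homogeneous distribution $|\xi|^{\beta-4}$. Thus
$$w_k=\frac1{2\pi}\int_{\mathbb R}|\xi|^\beta\Big(\frac{\sin(\xi/2)}{\xi/2}\Big)^4e^{\mathrm ik\xi}d\xi,\qquad F(\theta)=\Big(2\sin\frac\theta2\Big)^4\sum_{k\in\mathbb Z}|\theta+2\pi k|^{\beta-4}.$$
The second formula gives (ii).

For $k\ge2$, the function $\sin^4(\xi/2)e^{\mathrm ik\xi}$ is bounded in the upper half-plane. Write $w_k$ as $\frac1\pi$ times the real part of the integral over $(0,\infty)$, and rotate the path to the positive imaginary axis. Since $\operatorname{Re}\,\mathrm i^{\beta+1}=-s$, we obtain (i) with $\omega(t)=\big(\sinh(t/2)/(t/2)\big)^4$.

For (iii), put
$$V(t)=t^{\beta/2}\Big(\frac{\sinh(t/2)}{t/2}\Big)^2\sum_{p\ge1}u_pe^{-pt}.$$
This function is analytic for $\operatorname{Re}t>0$, where it is bounded by $C(1+|t|)^{\beta/2-2}$. By the Paley–Wiener theorem, it is the Laplace transform of some $\psi\in L^2(0,\infty)$. Hilbert's integral inequality and Plancherel's theorem give
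$$\int_0^\infty V(t)^2dt\le\pi\|\psi\|^2=\frac12\int_{\mathbb R}|V(\mathrm i\xi)|^2d\xi=\pi\sum w_{|p-q|}u_pu_q.$$
Since $-\sum w_{p+q}u_pu_q=\frac s\pi\int_0^\infty V(t)^2dt$, part (iii) follows.
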